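\documentclass[10pt]{amsart}
\usepackage{amssymb,amsmath}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{problem}[theorem]{Problem}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\def\R{\mathcal R}
\def\cut{\mathrm{cut}}
\def\Run{\mathrm{Run}}

\begin{document}

\title[Alternating Chains in Muller Games]{Alternating Chains in Pushdown and Higher-Order Muller Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The standard way to solve a Muller game is to record the order in which colors were last seen. This gives a parity game with factorially more states, and on arenas generated by recursive programs it loses a whole exponential. We show that the loss can be avoided. Let the Muller condition be given by a Boolean circuit; this covers Rabin, Streett and Emerson--Lei conditions. Then deciding the winner is EXPTIME-complete on pushdown arenas, and $k$-EXPTIME-complete on recursion schemes and collapsible pushdown arenas of each fixed order $k\ge1$. It is PSPACE-complete on hierarchical arenas and on one-counter arenas with unit updates. In each case this is the complexity of parity games on the same arenas. A pushdown game with $n$ control states and $c\ge2$ colors is solved in time $c^{O(n+c)}$ times a polynomial, and the winner has a pushdown strategy of that size. The proofs replace the record by a chain of sets chosen by the players, as in the trap-depth game of Grinshpun, Phalitnonkiat, Rubin and Tarfulea. A returning procedure need only report how much of the chain has survived.
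\end{abstract}

\maketitle

\section{Introduction}

Two players, Red and Blue, build an infinite path in an \emph{arena}, a directed graph with colored edges. In a Muller game \cite{McN,Z98} we are given a family $\R$ of sets of colors, and Red wants the set of colors seen infinitely often to belong to $\R$. Parity, Rabin, Streett and Emerson--Lei conditions are all of this kind. On finite arenas Muller games are PSPACE-complete \cite{HD}, while parity games lie in NP $\cap$ co-NP.

The synthesis of recursive programs leads to infinite arenas, and there the complexity of \emph{parity} games is known exactly. It is EXPTIME-complete on pushdown arenas \cite{Wal}, and $k$-EXPTIME-complete on recursion schemes and collapsible pushdown arenas of order $k$ \cite{Ong,HMOS,BCHMOS,CW}. It is PSPACE-complete on one-counter arenas \cite{Ser} and on hierarchical arenas \cite{AKM}.

A Muller condition on $c$ colors can be turned into a parity condition by storing a latest appearance record \cite{GH} in the control state. This multiplies the number of states by about $c!$, and factorial memory is needed in the worst case \cite{DJW}. The resulting bounds are 2-EXPTIME for pushdown arenas, $(k+1)$-EXPTIME at order $k$, and EXPSPACE for one-counter arenas. A hierarchical arena can be expanded, which gives EXPTIME. We know of no better bounds for general Muller conditions. This paper determines the complexity in all four cases.

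\subsubsection*{Rewinding a chain of sets}
Grinshpun, Phalitnonkiat, Rubin and Tarfulea \cite{GPRT} characterize finite Muller games by the \emph{trap-depth game}. In it the players alternately shrink a set, each choosing a trap for the opponent that is winning for the chooser. They also show that adding the memory of the winning strategies to the arena does not change the outcome of this game. This suggests working with the chain of sets in place of the memory.

In Section~\ref{sec:chain} the players build such a chain, of sets of colors, alongside the actual play. When a color appears, the sets that do not contain it are discarded, and the players rebuild the end of the chain. There are still factorially many chains. But a chain, unlike a record, can be cut back at other times too. Theorem~\ref{thm:rewind} implies the following.
\begin{quote}
The winner does not change if, whenever a procedure returns, the chain is cut back to the part that survived the whole call.
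\end{quote}
That part is a prefix of the chain that the caller already had. So the procedure has to report only its length, a number below $2c$.

\subsubsection*{Application to recursive arenas}
The cost of solving a pushdown game is exponential only in the number of different reports that a procedure can make. Section~\ref{sec:alg} develops this observation. For conditions given by Boolean circuits we obtain the following results.
\begin{enumerate}
\item Muller games on pushdown arenas are EXPTIME-complete. With $n$ control states and $c\ge2$ colors they are solved in time $c^{O(n+c)}$ times a polynomial in the input size (Theorem~\ref{thm:pushdown}).
\item On hierarchical arenas, and on one-counter arenas with unit updates, they are PSPACE-complete (Theorems~\ref{thm:hier} and~\ref{thm:counter}).
\item For each fixed $k\ge1$, Muller games on recursion schemes of order $k$ reduce in polynomial time to parity games on schemes of order $k$. They are $k$-EXPTIME-complete, as are Muller games on collapsible pushdown arenas of order $k$ (Theorem~\ref{thm:scheme} and Corollary~\ref{cor:cpda}).
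\end{enumerate}
It matters that the condition concerns colors seen infinitely often. If Red must see each of several colors at least once, pushdown games become 2-EXPTIME-complete (Proposition~\ref{prop:reach}).

Several ingredients come from earlier work. Trees of color sets, and strategies that cycle through the children of a node, are due to Zielonka \cite{Z98} and to Dziembowski, Jurdzi\'nski and Walukiewicz \cite{DJW}. The closest work is that of Hausmann, Lehaut and Piterman \cite{HLP}. On finite arenas, they let both players choose a branch of the Zielonka tree and derive fixed point equations from the resulting parity game. Our chain game without the extra cuts is their game. Replacing a call by a claim about its outcome is Walukiewicz's method \cite{Wal}, and claims with one threshold per exit appear in \cite{AKM}. For parity conditions, Fridman and Zimmermann \cite{FZ} and Hague, Meyer, Muskalla and Zimmermann \cite{HMMZ} restore counters from the stack at a return, using the most significant priority of the call. Our stopping rule for one-counter arenas is in the spirit of \cite{FZ}. What is new is that the memory of a Muller condition can be rewound, and the bounds that follow from this.

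\section{Muller Games and Recursive Arenas}

An \emph{arena} is a finitely branching directed graph, possibly infinite, with an initial vertex. Each vertex belongs to Red or to Blue, who chooses the next edge, or \emph{move}. A player who cannot move loses. Moves carry colors from a finite set $C$ of size $c\ge2$. We allow uncolored moves as long as every infinite play has infinitely many colored ones. When convenient, we give the uncolored moves a new color that the winning condition ignores.

A \emph{Muller condition} is a family $\R\subseteq2^C$. Put $R_{\mathrm{Red}}=\R$ and $R_{\mathrm{Blue}}=2^C\setminus\R$. Player $\tau$ wins an infinite play if the set of colors seen infinitely often is in $R_\tau$. The opponent of $\tau$ is $\overline\tau$. To \emph{solve} a game is to find who wins from the initial vertex. As input to an algorithm, $\R$ is a Boolean circuit with one input for each color. Explicit lists, Rabin and Streett pairs, and Emerson--Lei formulas all convert to circuits in polynomial time.

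In a \emph{parity game} the colors are natural numbers, called priorities, and Red wins if the \emph{least} priority seen infinitely often is even. We use the least one because our priorities will be depths in a tree.

All games in this paper are Borel, hence determined \cite{Mar}. In a parity game the winner has a memoryless winning strategy \cite{EJ}. For a finite parity game with $M$ vertices and $h$ priorities, the winner and such a strategy can be found in time $2^{O(h)}M^{O(1)}$ \cite{CJKLS}.

\subsection{Pushdown arenas}

\begin{definition}
A \emph{pushdown arena} is given by a finite set $\Gamma$ of \emph{frames}, an initial frame, and a finite set $Q$ of \emph{exits}. There are three kinds of frames.
\begin{itemize}
\item A \emph{choice frame} $\gamma$ has an owner and a set of colored moves $\gamma\xrightarrow{a}\gamma'$.
\item A \emph{call frame} $\gamma$ has a callee $\delta(\gamma)\in\Gamma$ and a continuation $\rho_\gamma:Q\to\Gamma$. Iterating $\delta$ must lead to a choice frame.
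\item A \emph{return frame} has an exit $q\in Q$.
\end{itemize}
A vertex is a stack of frames, and the initial vertex is the initial frame alone. A choice frame on top is replaced by a move of its owner. A call frame $\gamma$ on top pushes $\delta(\gamma)$. A return frame with exit $q$ is popped, and the exposed call frame $\gamma$ is replaced by $\rho_\gamma(q)$; if there is no such frame, Blue wins. Pushes and pops are uncolored.
\end{definition}

A pushdown system in the usual form gives such an arena of polynomial size, whose exits are its control states. The choice frames are the pairs $(q,s)$ of a state and a top symbol. A transition that pops and enters $q'$ leads to a return frame with exit $q'$. A transition that replaces $s$ by $s's''$, with $s''$ on top, and enters $q'$ leads to a call frame with callee $(q',s'')$ and continuation $r\mapsto(r,s')$. Longer words use several call frames.

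A pushdown arena is \emph{hierarchical} if its frames are divided into numbered levels, so that moves and continuations preserve the level and a callee has a lower level than its caller.

A \emph{one-counter arena with unit updates} has finitely many states, each with an owner, and a counter with values in $\mathbb N$, initially $0$. A move changes the state and adds $-1$, $0$ or $1$ to the counter. The available moves and their colors depend on the state and on whether the counter is zero. This is a pushdown arena in which increments are calls, decrements are returns, and a choice frame consists of a state and the result of the zero test.

\subsection{Recursion schemes}

Types are built from the ground type $o$, which has order $0$. For $r\ge1$, the order of $\alpha_1\to\dots\to\alpha_r\to o$ is one more than the largest order of an $\alpha_i$.

\begin{definition}
A \emph{scheme} has finitely many typed nonterminals, each with an owner, an initial nonterminal of type $o$, and finitely many colored rules $Fx_1\dots x_r\xrightarrow{a}e$. Both sides of a rule are ground, and $e$ is built by application from nonterminals and the $x_i$. The vertices of its arena are the closed ground terms. The term $Ft_1\dots t_r$ belongs to the owner of $F$, and the rule above moves it to $e[\vec t/\vec x]$. The \emph{order} of the scheme is the largest order of a nonterminal. Its size includes its types, written out in full.
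\end{definition}

\begin{theorem}[Ong \cite{Ong}]\label{thm:ong}
For each fixed $k\ge1$, parity games on schemes of order $k$ can be solved in $k$-EXPTIME.
\end{theorem}

Ong's statement concerns alternating parity automata on the tree generated by a deterministic scheme. To obtain the form above, merge the rules of each $F$ into a single rule $F\vec x\to f_F\,e_1\dots e_s$ with a new terminal $f_F$. An automaton with one state for each priority then plays the game on the tree.

\section{The Chain Game}\label{sec:chain}

\subsection{Main Theorem}

Write $[h]=\{0,\dots,h-1\}$. Let $\sigma_j$ be Red for even $j$ and Blue for odd $j$. In a rooted tree, $|z|$ is the depth of the node $z$, and the root has depth $0$. The ancestor of $z$ at depth $j$ is $z|j$, and $z|j=z$ if $j\ge|z|$. A node counts as its own ancestor.

\begin{definition}
A \emph{chain tree} for $\R$ is a finite ordered tree $Z$, with depths in $[h]$, whose nodes carry sets $S(z)\subseteq C$. The root carries $C$, and the set of a child is contained in that of its parent. Moreover, every nonempty $I\subseteq S(z)$ that is contained in the set of no child of $z$ belongs to $R_{\sigma_{|z|}}$.
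\end{definition}

The Zielonka tree \cite{Z98,DJW} is an example, after adding a new root if $C\notin\R$. The children of a node carry the maximal nonempty subsets that have the opposite winner. Its branches are the plays of the trap-depth game on $C$ when moves must be maximal but need not be traps.

We mostly use the \emph{standard tree}, which is easier to compute with. Let $z$ carry $S$. If $S\notin R_{\sigma_{|z|}}$, then $z$ has one child, which also carries $S$. Otherwise $z$ is a leaf if $|S|=1$, and has a child carrying $S\setminus\{a\}$ for each $a\in S$ if $|S|>1$. This is a chain tree with $h=2c$. It has at most $2c\cdot c!$ nodes, each with at most $c$ children. We name a node by its sequence of child numbers. Its set, children and ancestors can then be computed in polynomial time.

For a leaf $\ell$ and a color $a$, let $\cut(\ell,a)$ be the largest $j\le|\ell|$ with $a\in S(\ell|j)$. A \emph{descent} from a node is played as follows: at each inner node $z$, player $\overline{\sigma}_{|z|}$ chooses a child, until a leaf is reached.

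\begin{definition}
A \emph{round} starts at a leaf $\ell$, has a \emph{depth} $d\le|\ell|$, and consists of a descent from $\ell|d$. The next round starts at the leaf reached. A round may carry a color $a$, and then we require $d\le\cut(\ell,a)$. It is \emph{exact} if it carries a color $a$ and $d=\cut(\ell,a)$.

A player \emph{chooses fairly} by using the following rule. At the node $\ell|d$ where the descent of a round begins, take the child that cyclically follows $\ell|(d+1)$ if the round is exact, and take $\ell|(d+1)$ again if it is not. At all other nodes take the first child.

An infinite sequence of rounds is \emph{faithful} if the least depth that occurs infinitely often is the depth of infinitely many exact rounds.
\end{definition}

Rounds that are not exact are the extra cuts of the introduction. The next theorem says that they do no harm in a faithful sequence, whatever rule produces them.

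\begin{theorem}\label{thm:rewind}
Let every node of $Z$ have at most $b$ children, where $b\ge1$. Consider a sequence of consecutive rounds in which $\overline\sigma_d$ chooses fairly.
\begin{enumerate}
\item If all rounds have depth at least $d$, and at least $b$ exact rounds have depth $d$, then the set of colors carried by the rounds is in $R_{\sigma_d}$.
\item If the sequence is infinite and faithful, and $d$ is the least depth that occurs infinitely often, then the set of colors carried infinitely often is in $R_{\sigma_d}$.
\end{enumerate}
\end{theorem}

\begin{corollary}\label{cor:transfer}
Let $G$ be a Muller game. Let $G'$ be a parity game in which the players play $G$, with the same choices, and also play rounds, whose colors are those of the moves of $G$ in order. Suppose that in every infinite play of $G'$ the rounds are faithful, and the least priority seen infinitely often equals the least depth seen infinitely often. Then $G$ and $G'$ have the same winner.
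\end{corollary}

\subsection{Proof of Theorem~\ref{thm:rewind} and Corollary~\ref{cor:transfer}}

\begin{proof}[Proof of the theorem]
For (1), let $I$ be the set of colors. It is nonempty. No round has depth less than $d$, so $z=\ell|d$ is the same for all the leaves $\ell$ in the sequence. Each $a\in I$ has $\cut(\ell,a)\ge d$ for one of these leaves, so $I\subseteq S(z)$.

Suppose that $z$ has children. The current child $\ell|(d+1)$ is unchanged by rounds of depth greater than $d$. By fairness, it is also unchanged by rounds of depth $d$ that are not exact. An exact round of depth $d$ carries a color outside the set of the current child, and then replaces that child by the next one. After $b$ such rounds, the set of every child has missed a color of $I$. So, whether or not $z$ has children, the definition of a chain tree gives $I\in R_{\sigma_d}$.

For (2), apply (1) to a suffix in which all depths are at least $d$ and every color that occurs does so infinitely often.
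\end{proof}

\begin{proof}[Proof of the corollary]
The winner $\tau$ of $G$ follows a winning strategy for $G$ and chooses fairly. A finite play is then won by $\tau$. In an infinite play, let $d$ be the least priority seen infinitely often. If $\sigma_d=\overline\tau$, then by (2) the underlying play of $G$ is won by $\overline\tau$, which is impossible.
\end{proof}

\subsection{Rewinding at returns}

We define the game for slightly more general arenas, which Section~\ref{sec:counter} will need. A \emph{monitored arena} is a pushdown arena whose continuations may also read a depth, so that $\rho_\gamma:Q\times[h]\to\Gamma$.

\begin{definition}
A position of the \emph{chain game} on a monitored arena consists of a stack of pairs $(\gamma,m)\in\Gamma\times[h]$ and a node of $Z$. Initially the stack holds the initial frame paired with $h-1$, and the node is the root. If the node is not a leaf, the players descend from it. At a leaf $\ell$, with $(\gamma,m)$ on top, play continues as follows.
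\begin{itemize}
\item If $\gamma$ is a choice frame, its owner picks a move $\gamma\xrightarrow{a}\gamma'$. With $j=\cut(\ell,a)$, the top becomes $(\gamma',\min(m,j))$ and the node becomes $\ell|j$. The priority is $j$.
\item If $\gamma$ is a call frame, $(\delta(\gamma),h-1)$ is pushed.
\item If $\gamma$ is a return frame with exit $q$, the top is popped. The exposed pair $(\gamma',m')$ becomes $(\rho_{\gamma'}(q,m),\min(m',m))$ and the node becomes $\ell|m$. The priority is $m$. If there is no exposed pair, Blue wins.
\end{itemize}
\end{definition}

Thus each colored move starts an exact round, and each return starts a round with no color. By induction, the depth $m$ of a return is the least depth of a round in its call, and some exact round in the call has that depth.

\begin{lemma}\label{lem:faithful}
The rounds of every infinite play of the chain game are faithful. In particular, on an ordinary pushdown arena the chain game and the Muller game have the same winner.
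\end{lemma}

\begin{proof}
A round lies in only finitely many calls, namely those pending when it is played. So if finitely many exact rounds have depth $d$, then finitely many returns have depth $d$. The second statement follows from Corollary~\ref{cor:transfer}.
\end{proof}

\section{Algorithms for Recursive Arenas}\label{sec:alg}

We begin with pushdown arenas, then turn to the two PSPACE cases, and end with arbitrary order.

\subsection{Pushdown arenas}

\begin{theorem}\label{thm:pushdown}
Consider a pushdown arena with frames $\Gamma$ and $n$ exits. Let $Z$ be a chain tree for $\R$ with depths in $[h]$, and put $N=|\Gamma|\,|Z|\,(h+1)^{n+1}$.
\begin{enumerate}
\item The Muller game has the same winner as a finite parity game $\mathcal F$ with at most $2N(h+1)^n$ positions and $h$ priorities.
\item The winner has a winning strategy whose memory is a stack over at most $N$ symbols, pushed and popped together with the stack of the arena.
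\item For $\R$ given by a circuit, the winner and such a strategy can be computed in time $c^{O(n+c)}$ times a polynomial in the input size. Deciding the winner is EXPTIME-complete.
\end{enumerate}
\end{theorem}

Order the depths by Red's preference,
\[1\prec3\prec5\prec\dots\prec4\prec2\prec0,\]
and put $J(t)=\{t\}\cup\{j<t: j\text{ is even}\}$. A \emph{claim} is a partial function $\theta$ from $Q$ to $[h]$. It asserts that the current call, if it returns, does so by an exit $q$ in the domain of $\theta$, and with least depth $m\succeq\theta(q)$.

The \emph{main positions} of $\mathcal F$ are the tuples $(\gamma,z,\theta,m)$, with $\gamma\in\Gamma$, $z\in Z$, $\theta$ a claim and $m\in[h]$. There are at most $N$ of them. Play starts with the initial frame, the root, the empty claim and $m=h-1$. If $z$ is not a leaf, player $\overline\sigma_{|z|}$ replaces it by a child. If $z$ is a leaf $\ell$, there are three cases.
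\begin{itemize}
\item At a choice frame, the owner picks $\gamma\xrightarrow{a}\gamma'$. With $j=\cut(\ell,a)$, play moves to $(\gamma',\ell|j,\theta,\min(m,j))$ with priority $j$.
\item At a return frame with exit $q$, the game ends with a \emph{test}. Red wins it if $\theta(q)$ is defined and $m\succeq\theta(q)$, and Blue wins it otherwise.
\item At a call frame, Red announces a claim $\theta'$ with values at most $|\ell|$. Blue may \emph{enter}, moving to $(\delta(\gamma),\ell,\theta',h-1)$. Or Blue may \emph{skip} by picking a pair $(q,j)$ with $\theta'(q)$ defined and $j\in J(\theta'(q))$. A skip moves to $(\rho_\gamma(q),\ell|j,\theta,\min(m,j))$ with priority $j$.
\end{itemize}
No other move has a priority. Since iterating $\delta$ leads to a choice frame, every infinite play has infinitely many priorities.

\subsubsection{Correctness}

Let $\tau$ be the winner of $\mathcal F$, and fix a memoryless winning strategy $f$ for $\tau$. By determinacy it suffices to build from $f$ a winning strategy for $\tau$ in the Muller game.

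\begin{lemma}\label{lem:skip}
For each position $u$ with a call frame and a leaf $\ell$, there is a claim $\theta'$ with the following properties.
\begin{enumerate}
\item Announcing $\theta'$ and entering is consistent with $f$.
\item Suppose that $m\le|\ell|$ and that $\tau$ wins the test of $\theta'$ against exit $q$ and depth $m$. Then some skip $(q,j)$ from $u$, possibly after a different announcement, is consistent with $f$ and satisfies $j\le m$, with $j=m$ if $\sigma_j=\tau$.
\end{enumerate}
\end{lemma}

\begin{proof}
If $\tau$ is Red, let $\theta'$ be the announcement of $f$. Put $t=\theta'(q)$, so that $m\succeq t$, and take $j=\min(m,t)$. If $m<t$, then $m$ is even, so $j=m\in J(t)$. If $t<m$, then $j=t$ is odd. If $t=m$, there is nothing to check.

Let $\tau$ be Blue. Call a depth $t\le|\ell|$ \emph{covered} for $q$ if $f$ answers some announcement at $u$ by a skip $(q,j)$ with $j\in J(t)$. Let $\theta'(q)$ be the $\prec$-least depth that is not covered for $q$, and leave it undefined if there is none. A skip in answer to $\theta'$ would cover some $\theta'(q)$. So $f$ enters. If Blue wins the test against $q$ and $m$, then $\theta'(q)$ is undefined or $m\prec\theta'(q)$. In both cases $m$ is covered, which gives a skip $(q,j)$ with $j\in J(m)$. Then $j\le m$, and $j=m$ if $j$ is odd.
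\end{proof}

Player $\tau$ keeps a stack of main positions, whose frames form the current vertex of the arena, and updates the top position as in $\mathcal F$. The choices of $\tau$ are those of $f$. The opponent's moves at choice frames are copied from the actual play. The opponent's choices in descents are supplied by the fair rule. At a call position $u$, player $\tau$ pushes the position reached by entering with the claim of Lemma~\ref{lem:skip}. At a return position with exit $q$ and last component $m$, player $\tau$ pops it and replaces the exposed position $u$ by the result of the skip $(q,j)$ of Lemma~\ref{lem:skip}. We count a colored move as an exact round, and a return as a round of depth $j$ with no color.

Two invariants show that this is well defined.
\begin{enumerate}
\item[(a)] If each completed call is replaced by its skip, the history becomes a play of $\mathcal F$ that is consistent with $f$.
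\item[(b)] At a return, $m$ is the least depth of a round in the call.
\end{enumerate}
We check them by induction on time. Invariant (b) holds because the depth of each inner return is at most the depth of every round in its call. Consider a return, and let $\ell$ be the leaf of $u$ and $\ell'$ the current leaf. By (a), $\tau$ wins the test. The first round of the call started at $\ell$, so $m\le|\ell|$ by (b). Hence the lemma applies, and its skip preserves (a). Also by (b), we have $\ell'|m=\ell|m$, and hence $\ell'|j=\ell|j$. So the descent after the skip is indeed a round of depth $j$ starting at $\ell'$.

By (a), a finite play is won by $\tau$. This includes a return from the bottom frame, where the claim is empty and Blue wins the test.

Now take an infinite play, and replace each maximal completed call by its skip. The result is an infinite play of $\mathcal F$ that is consistent with $f$. So the least priority $d$ that it sees infinitely often has $\sigma_d=\tau$. Every round either is a move of this play, or lies in a call whose skip has no greater depth. Therefore $d$ is also the least depth that occurs infinitely often among all rounds.

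Since $\sigma_d=\tau$, Lemma~\ref{lem:skip} shows that the call of any return of depth $d$ contains a round of depth $d$. By induction it contains an exact one. The maximal completed calls are disjoint, so infinitely many exact rounds have depth $d$, and the rounds are faithful. The choices of $\overline\sigma_d$ were fair. By Theorem~\ref{thm:rewind}(2), $\tau$ wins the play. This proves parts (1) and (2) of Theorem~\ref{thm:pushdown}.

We record a property of this strategy. Regard a whole descent as part of the update that causes it, so that between colored moves the top position has a choice frame and a leaf.

\begin{lemma}\label{lem:pump}
In a play consistent with the strategy above, consider two different moments between colored moves at which the top position is the same. Suppose that between them the stack is never lower than at the first. Then the set of colors seen between them is in $R_\tau$.
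\end{lemma}

\begin{proof}
Between the two moments, neither the arena nor the strategy reads anything below the position that was on top at the first. So the opponent can repeat this part of the play forever, and the strategy wins the resulting play.
\end{proof}

\subsubsection{Runtime}

For the standard tree, $h=2c$ and $|Z|\le2c\cdot c!$. So $\mathcal F$ has $|\Gamma|\,c^{O(n+c)}$ positions and $2c$ priorities, and \cite{CJKLS} gives the bound in part (3). Pushdown games are already EXPTIME-hard for parity conditions \cite{Wal}. This completes the proof of Theorem~\ref{thm:pushdown}.

\subsection{Hierarchical arenas}

The chain game has exponentially many positions even at a single level. The next lemma avoids storing them. At each level it evaluates fixed point equations like those of \cite{HLP}.

\begin{lemma}\label{lem:pspace}
The chain game for the standard tree on a hierarchical monitored arena can be solved in polynomial space.
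\end{lemma}

\begin{proof}
Let $X_i$ be the set of pairs $(\gamma,m)$ with $\gamma$ of level $i$. Call a round \emph{outer} if it is started by a move of the bottom frame or by a return to the bottom frame.

Fix a level $i$, a set $A\subseteq Q\times[h]$, a node $z$ of depth $d$, and sets $U_0,\dots,U_{d-1}\subseteq X_i$. Start the chain game at the node $z$, with a single pair $x\in X_i$ on the stack, and add two rules.
\begin{enumerate}
\item[(i)] A return from the bottom pair $(\gamma,m)$ with exit $q$ ends the game. Red wins if and only if $(q,m)\in A$.
\item[(ii)] An outer round of depth $j<d$ ends the game before its descent. Red wins if and only if the new bottom pair is in $U_j$.
\end{enumerate}
Let $W(i,A,z,U_0,\dots,U_{d-1})$, or briefly $W$, be the set of $x$ from which Red wins. For $U_d\subseteq X_i$, let $\Phi(U_d)$ be the corresponding set when rule (ii) also applies to $j=d$. The map $\Phi$ is monotone.

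We claim that $W$ is the greatest fixed point of $\Phi$ if $d$ is even, and the least if $d$ is odd. A return has the least depth in its call. So when an outer round of depth $d$ occurs, all earlier rounds have had depth at least $d$, and the node becomes $z$ again. In particular, a play with infinitely many such rounds is won by $\sigma_d$.

Let $d$ be even. A winning strategy only leads to winning positions, so $W\subseteq\Phi(W)$. Conversely, suppose $U\subseteq\Phi(U)$. From a pair in $U$, Red follows a strategy that witnesses this inclusion, and starts afresh after each outer round of depth $d$. Red wins whether this happens finitely or infinitely often. So $U\subseteq W$. For odd $d$, apply the same argument to Blue and use determinacy. This proves the claim.

Thus $W$ is found by at most $|X_i|+1$ evaluations of $\Phi$. If $z$ is not a leaf, then $\Phi(U_d)$ is the intersection (for even $d$) or the union (for odd $d$) of the sets $W(i,A,z',U_0,\dots,U_d)$ over the children $z'$ of $z$.

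Let $z$ be a leaf and let $x=(\gamma,m)$. If $\gamma$ is a choice frame or a return frame, the game ends at once, and we can test directly whether $x\in\Phi(U_d)$. If $\gamma$ is a call frame, let $i'<i$ be the level of $\delta(\gamma)$, and put
\[A'=\{(q,j): j\le d,\ (\rho_\gamma(q,j),\min(m,j))\in U_j\}.\]
For $j\le d$, let $V_j\subseteq X_{i'}$ be the set of pairs from which Red wins at the node $z|j$, under rule (i) for $A'$ and without rule (ii). Then $x\in\Phi(U_d)$ if and only if $(\delta(\gamma),h-1)\in V_d$. Starting from $z|j$, the first outer round of a depth $j'<j$ leads to the node $z|j'$, and from there $V_{j'}$ determines the winner. Hence
\[V_j=W(i',A',z|j,V_0,\dots,V_{j-1}),\]
and we compute $V_0,\dots,V_d$ in turn.

Each recursive call lowers the level, or keeps the level and passes to a child. So the recursion has depth at most $|\Gamma|h$, and each call stores polynomially many bits. The game itself is decided by $W(i,\emptyset,\mathrm{root})$ for the level $i$ of the initial frame.
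\end{proof}

\begin{theorem}\label{thm:hier}
Muller games on hierarchical arenas, with $\R$ given by a circuit, are PSPACE-complete.
\end{theorem}

\begin{proof}
Combine Lemmas~\ref{lem:faithful} and~\ref{lem:pspace}. Hardness holds already for finite arenas \cite{HD}.
\end{proof}

\subsection{One-counter arenas}\label{sec:counter}

\begin{theorem}\label{thm:counter}
Muller games on one-counter arenas with unit updates, with $\R$ given by a circuit, are PSPACE-complete.
\end{theorem}

Hardness again follows from \cite{HD}. For membership we build a hierarchical monitored arena of polynomial size whose chain game has the same winner, and apply Lemma~\ref{lem:pspace}.

We may assume that every move changes the counter: a move that does not can be split into an increment and a forced decrement of the same color. Let $N$ be the number in Theorem~\ref{thm:pushdown} for this arena and the standard tree. Choose the least $L\ge1$ with $2^L\ge cN$. Then $L$ is polynomial in the input size.

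We organize the play into procedures $\Run(0),\dots,\Run(Lh)$. The procedure $\Run(i)$ is entered when the counter is a multiple of $2^i$. It makes at least one move, and returns as soon as the counter is again a multiple of $2^i$. Its parameters are the state and whether the counter is zero. Its exit consists of the new state and the number $e\in\{-1,0,1\}$ for which the counter has changed by $e2^i$. The call is \emph{upward} if $e=1$. The procedures are implemented as follows.
\begin{itemize}
\item $\Run(0)$ makes one move of the one-counter arena.
\item $\Run(i+1)$ calls $\Run(i)$ with its own parameters and obtains $e_1$. If $e_1=0$, it returns with $e=0$. Otherwise the counter is an odd multiple of $2^i$, and so is not zero. The procedure then calls $\Run(i)$ repeatedly until it obtains some $e_2\ne0$, and returns with $e=(e_1+e_2)/2$.
\end{itemize}
The main procedure calls $\Run(Lh)$ from counter value $0$, and does so again whenever it obtains $e=0$. We add one rule.
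\begin{quote}
If, for some $1\le s\le h$, an upward call of $\Run(Ls)$ returns and all its rounds have depth at least $h-s$, then $\sigma_{h-s}$ wins.
\end{quote}
A continuation of a monitored arena reads the least depth of the call, so it can enforce this rule by leading to a dead end. For $s=h$ the rule stops every upward call, so the main procedure needs no other case. No frame stores the value of the counter, and the arena has polynomial size.

\begin{proof}[Proof of Theorem~\ref{thm:counter}]
Let $\tau$ win the Muller game. In the chain game on the new arena, $\tau$ chooses fairly, and picks the moves of the one-counter arena by the strategy of Theorem~\ref{thm:pushdown}. That strategy keeps its own stack and simulates its own rounds. Below, ``round'' always refers to the chain game.

If the new rule never applies, then $\tau$ wins by Lemma~\ref{lem:faithful} and the proof of Corollary~\ref{cor:transfer}. Suppose that the rule ends the game at a call of $\Run(Ls)$ that began with counter value $v$. Put $d=h-s$, and assume for a contradiction that $\sigma_d=\overline\tau$.

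Put $w=2^{L(s-1)}$. For $0\le r\le2^L$, let $t_r$ be the last moment in this call at which the counter equals $v+rw$. After $t_r$ the counter stays above $v+rw$ until the call ends. So $t_0<t_1<\cdots$, and for $r<2^L$ the call of $\Run(L(s-1))$ that begins at $t_r$ is upward and ends by $t_{r+1}$.

The least depth in this inner call is exactly $d$. It is at least $d$ because the rule applied to the outer call. If $s=1$, it is at most $h-1=d$. If $s>1$, it is at most $d$ because the inner call did not stop the game. Hence there is an exact round of depth $d$ between $t_r$ and $t_{r+1}$.

At two of the $N+1$ moments $t_0,t_c,t_{2c},\dots,t_{Nc}$, the stack of $\tau$'s strategy has the same top position. Let $I$ be the set of colors seen between them. In this interval the counter never falls below its first value, so $I\in R_\tau$ by Lemma~\ref{lem:pump}. On the other hand, all rounds in the interval have depth at least $d$, at least $c$ exact rounds have depth $d$, and $\overline\sigma_d=\tau$ chooses fairly. So $I\in R_{\overline\tau}$ by Theorem~\ref{thm:rewind}(1). This is a contradiction.
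\end{proof}

\subsection{General order}

\begin{theorem}\label{thm:scheme}
Fix $k\ge1$. From a scheme of order at most $k$ and a circuit for $\R$, one can compute in polynomial time a parity game on a scheme of order at most $k$ that has the same winner.
\end{theorem}

The counterpart of a return is a rule whose right-hand side is a variable of ground type. We rewind the chain at these rules only. Afterwards we encode the chain in the terms without raising the order.

We may assume that the scheme is \emph{flat}: every argument in a right-hand side is a variable, or a nonterminal applied to variables. To arrange this, take each argument $e'=g\,e_1\dots e_s$ that occurs at any depth in a rule with parameters $\vec x$. Introduce a nonterminal $H_{e'}$ with the single uncolored rule
\[H_{e'}\,\vec x\,\vec y\to g\,(H_{e_1}\vec x)\dots(H_{e_s}\vec x)\,\vec y,\]
where the new variables $\vec y$ make both sides ground. Then replace each outermost argument $e'$ of an original rule by $H_{e'}\vec x$. The order does not increase. The new nonterminals are nonrecursive abbreviations, and their rules do not change the term obtained by expanding the abbreviations. By strong normalization of the simply typed $\lambda$-calculus, they cannot be applied forever. So the winner is unchanged. We give the new rules a color that $\R$ ignores, and let $Z$ be the standard tree for the resulting condition.

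\subsubsection{Marked terms}

A \emph{marked term} is a term in which every occurrence of a ground subterm, other than a variable, carries a node of $Z$, called its \emph{mark}. We write $t|j$ for the result of replacing every mark $z$ in $t$ by $z|j$. For an unmarked term $e$, let $e^\ell$ be $e$ with all marks equal to $\ell$.

The positions of the \emph{marked game} are the closed marked ground terms. It starts at the initial nonterminal, marked with the root. If the outermost mark is not a leaf, the players descend from it, leaving the other marks alone. If the position is $F\vec t$ and its mark is a leaf $\ell$, the owner of $F$ picks a rule $F\vec x\xrightarrow{a}e$. With $j=\cut(\ell,a)$, play moves to $(e^\ell[\vec t/\vec x])|j$ with priority $j$.

\begin{lemma}\label{lem:marked}
The marked game and the Muller game have the same winner.
\end{lemma}

\begin{proof}
In every reachable position, the mark of a ground subterm is an ancestor of the mark of each ground subterm containing it. Indeed, descents and the operation $|j$ preserve this. So does applying a rule, because the old marks are ancestors of $\ell$ and no old ground subterm contains a new one. Hence a move of priority $j$, together with the descent that follows it, is a round of depth at most $j$ that carries the color of the rule. The round is exact if its depth is $j$.

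Take an infinite play. Let $d$ be the least priority seen infinitely often, and pass to a suffix in which all priorities are at least $d$. Call a ground subterm \emph{shallow} if its mark has depth less than $d$. Let $\mu$ be the largest size of a shallow proper subterm of the position, or $0$ if there is none.

In this suffix, new marks have depth at least $d$, and the operation $|j$ makes no subterm shallow. So after a move, every shallow subterm is a copy of a shallow proper subterm of the previous position. Thus $\mu$ never increases. In a round of depth less than $d$ the new position is itself such a copy, and $\mu$ strictly decreases. There are therefore only finitely many such rounds. After the last of them, every move of priority $d$ is an exact round of depth $d$. Corollary~\ref{cor:transfer} now applies.
\end{proof}

\subsubsection{Storing the marks}

For the moment we allow a data type $D$ whose values are the nodes of $Z$. Every argument will be passed in $h$ copies. Copy $j$ is the one to use if the least priority between now and its use is $j$.

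For $\alpha=\alpha_1\to\dots\to\alpha_r\to o$ with $r\ge0$, put
\[\widehat\alpha=(\alpha_1^*)^h\to\dots\to(\alpha_r^*)^h\to D\to o,\]
where $\beta^h$ stands for $h$ successive arguments of type $\beta$. Here $o^*=o$, and $\beta^*=\widehat\beta$ for $\beta\ne o$. A nonterminal of type $\alpha$ receives the type $\widehat\alpha$. A variable $x$ of type $\alpha$ is replaced by variables $x^0,\dots,x^{h-1}$ of type $\alpha^*$.

For a marked term $t$ and $j\in[h]$, define a term $[t]_j$ and a list of terms
\[\langle t\rangle_j=[t]_{\min(j,0)},\dots,[t]_{\min(j,h-1)}\]
as follows. For a ground variable, $[x]_j=x^j$. Otherwise $t=g\,t_1\dots t_r$, where $g$ is a variable or a nonterminal, and
\[[t]_j=\begin{cases}
g^j\,\langle t_1\rangle_j\dots\langle t_r\rangle_j&\text{if $t$ is not ground},\\
g^j\,\langle t_1\rangle_j\dots\langle t_r\rangle_j\,(z|j)&\text{if $t$ is ground with mark $z$}.
\end{cases}\]
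Here $g^j=g$ if $g$ is a nonterminal. Structural induction gives two identities for closed marked terms $t$ and $t_i$:
\begin{equation}\label{eq:subst}
[t]_j=[t|j]_{h-1},\qquad [e^\ell]_j\big[\,[t_i]_s/x_i^s\,\big]_{i,s}=\big[e^\ell[\vec t/\vec x]\big]_j .
\end{equation}

Let $\vec X$ list all the copies $x_i^s$ of the parameters of $F$. Give $F$ the following guarded rules.
\begin{enumerate}
\item[(R1)] For each $i$: if $z$ has an $i$th child $z'$, then $F\vec Xz\to F\vec Xz'$.
\item[(R2)] For each rule $F\vec x\xrightarrow{a}e$ and each $j\in[h]$: if $z$ is a leaf and $\cut(z,a)=j$, then $F\vec Xz\to[e^z]_j$, with priority $j$.
\end{enumerate}
The term $F\vec Xz$ belongs to the owner of $F$ if $z$ is a leaf, and to $\overline\sigma_{|z|}$ otherwise. By \eqref{eq:subst}, the map $t\mapsto[t]_{h-1}$ is an isomorphism from the marked game onto its image under these rules. Since the scheme is flat, $[e^z]_j$ has $O(h^2|e|)$ symbols. The guards, the owners and the new values of type $D$ are computed from $z$ by circuits, which can be built in polynomial time.

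\subsubsection{Removing the data type}

We use the familiar device of treating a finite game as a truth value. Let the names of nodes have $B$ bits. A value of type $D$ is represented by $2B$ closed ground terms $b_i^+,b_i^-$ from which all plays are finite. Red must win from $b_i^+$ exactly when bit $i$ is $1$, and from $b_i^-$ exactly when it is $0$. The constants are two nonterminals without rules, one for each player.

For each gate $v$ of our circuits, introduce nonterminals $v^+$ and $v^-$ of type $o^{2B}\to o$. If $v$ is a conjunction, then $v^+$ belongs to Blue and $v^-$ to Red, and there are rules $v^\pm\vec b\to u^\pm\vec b$ for each input $u$ of $v$. For a disjunction the owners are exchanged. A negation has the rules $v^\pm\vec b\to u^\mp\vec b$, and the $i$th input gate has the rules $v^\pm\vec b\to b_i^\pm$. If $\vec b$ represents $z$, then all plays from $v^\pm\vec b$ are finite, and these two terms represent the value of $v$ on $z$. We use them in place of the computed values of type $D$.

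A guarded rule of player $\tau$ becomes a move to a new nonterminal of $\overline\tau$ with the same arguments. There $\overline\tau$ may let the rule be carried out, with its priority, or may challenge it. A challenge moves to the term that $\tau$ wins exactly when the guard holds. Using a rule with a false guard loses, and so does challenging a true guard. So this does not change the winner.

The dependence of the owner on $z$ is removed in the same way. We give $F$ to Red, with two guarded rules that lead to a red and a blue copy of $F$. These copies carry (R1) and (R2). All moves that have no priority so far receive priority $h$. Every infinite play still carries out (R2) infinitely often, so these moves do not affect who wins it.

\begin{proof}[Proof of Theorem~\ref{thm:scheme}]
By Lemma~\ref{lem:marked} and the two constructions above, the resulting parity game has the same winner as the Muller game. Once $D$ is replaced by $2B$ ground arguments, induction shows that $\alpha^*$ has the same order as $\alpha$. So $\widehat\alpha$ has the order of $\alpha$ if $\alpha\ne o$, and order $1$ if $\alpha=o$. The gates have order $1$. Since $k\ge1$, the new scheme has order at most $k$. The type $\widehat\alpha$ has size $O(Bh^k|\alpha|)$, so the construction takes polynomial time for fixed $k$.
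\end{proof}

For collapsible pushdown arenas we refer to \cite{HMOS}. We assume that no stack operation fails, and that the control state and the top symbol determine the owner and the colored moves. We use the translation of \cite{HMOS}: for fixed $k$, a collapsible pushdown automaton of order $k$ that generates a tree can be converted in polynomial time into a deterministic scheme of order $k$ that generates the same tree.

\begin{corollary}\label{cor:cpda}
For each fixed $k\ge1$, Muller games with $\R$ given by a circuit are $k$-EXPTIME-complete, both on schemes of order $k$ and on collapsible pushdown arenas of order $k$.
\end{corollary}

\begin{proof}
For schemes, membership follows from Theorems~\ref{thm:scheme} and~\ref{thm:ong}. Given a collapsible pushdown arena, apply the translation to its unfolding, labeling each node by its owner and the colors $a_1,\dots,a_r$ of its moves. Turn each terminal $f$ into a nonterminal with that owner and with the rules $fx_1\dots x_r\xrightarrow{a_i}x_i$. Leave the other rules uncolored. They cannot be applied forever, since every node of the unfolding is generated. This reduces collapsible pushdown arenas to schemes. Reachability games on pushdown arenas of order $k$ are already $k$-EXPTIME-hard \cite{CW}, which gives hardness in both cases.
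\end{proof}

\section{Summary and Critical Remarks}

On the four kinds of recursive arenas considered here, Muller games with circuit conditions are complete for the same classes as parity games. The restriction $k\ge1$ in Theorem~\ref{thm:scheme} is essential unless NP $=$ PSPACE, because schemes of order $0$ are finite arenas.

The dependence on $c$ in Theorem~\ref{thm:pushdown} is optimal up to the constant in the exponent. Under the Exponential Time Hypothesis, even finite Rabin games cannot be solved in time $2^{o(c\log c)}$ times a polynomial \cite{CJKLS,CPPST}. Simpler conditions give better bounds. By the recent polynomial algorithms for parity games (see \cite{Com} and the references there), the game $\mathcal F$ for any given chain tree $Z$ is solved in time polynomial in the input size, $|Z|$ and $(h+1)^n$.

Rewinding relies on the fact that repeating each color finitely often does not affect the set of colors seen infinitely often. One might hope that all conditions on sets of colors behave as well. The following proposition shows that they do not. Its proof is a standard encoding; compare \cite{LMS} for pushdown games and \cite{WZ} for delay games.

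\begin{proposition}\label{prop:reach}
Given a pushdown arena and a set $T$ of colors, it is 2-EXPTIME-complete to decide whether Red can make every color of $T$ appear at least once.
\end{proposition}

\begin{proof}
For membership, store the set of colors seen so far in the control state and apply \cite{Wal}.

For hardness, take an alternating Turing machine that uses $2^p$ cells, with $p$ polynomial in the input length, and that halts on every branch. Such machines decide all of 2-EXPTIME \cite{CKS}. Assume that each configuration that is not halting has two successors. A configuration is a word of length $2^p$, and each symbol of a successor is determined by the choice of successor and three adjacent symbols.

Let $T$ consist of a color $*$ and the colors $(i,0)$ and $(i,1)$ for $1\le i\le p$. Moves have a color outside $T$ unless stated otherwise. Red pushes configurations cell by cell, each cell as a $p$-bit address followed by a symbol. Between configurations there is a marker that names the chosen successor. Red picks it at existential configurations and Blue at universal ones. The finite control ensures that each configuration has one head, and that its addresses begin with $0^p$ and end at the first $1^p$. It also ensures that the first configuration spells the input followed by blanks. After each cell, Blue may make one of two challenges.

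In an \emph{address challenge}, for a cell that is not the first of its configuration, Blue names a bit position. The control pops the last two cells and checks that the new address agrees at this position with the increment of the previous one. If so, it emits all of $T$.

In a \emph{symbol challenge}, after the first configuration, the control pops the new cell and emits $(i,b_i)$ for each bit $b_i$ of its address. It pops on into the previous configuration, where Red selects a cell. The control emits $(i,1-b'_i)$ for each bit $b'_i$ of the selected address. It reads that cell and its neighbors, and emits $*$ if they and the marker yield the new symbol. All of $T$ appears exactly when the two addresses agree and this check succeeds.

If an accepting configuration is completed without a challenge, the control emits all of $T$. After a challenge or a halting configuration, play enters a loop with no color of $T$. The arena has polynomial size. If the machine accepts, Red wins by writing correct configurations. If it rejects, Blue follows a rejecting strategy and challenges the first incorrect cell, by an address challenge if its address is wrong.
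\end{proof}

On finite arenas this problem is PSPACE-complete \cite{FH}, just as Muller games are. On pushdown arenas, by the time hierarchy theorem, it is strictly harder than Muller games.

The number $h$ in our bounds depends on the winning condition alone. The trap-depth of \cite{GPRT} also takes the arena into account, and can be much smaller. It would be interesting to have an algorithm that adapts to it.

\begin{problem}
Can the factor $(h+1)^{O(n)}$ in the cost of solving pushdown Muller games be replaced by $(t+1)^{O(n)}$, where $t$ is a suitable notion of trap-depth for the pushdown game? Can it be replaced by $2^{O(n)}$?
\end{problem}

\end{document}
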